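# Crystal Growth in Compressed Sensing: Landscapes, Mixing Times, and Threshold Achieving Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeded measurement matrices allow belief propagation to reconstruct a sparse signal at the information-theoretic limit. They were designed by analogy with the growth of a crystal, which is driven by thermal motion. We prove that thermal motion itself reaches the limit. For every measurement rate above the density of the signal, we give a seeded matrix and a Hamiltonian, least squares plus a separable penalty, with exactly one stationary point. This point is close to the signal. At all low temperatures the Boltzmann measure satisfies a logarithmic Sobolev inequality with a constant independent of the dimension $N$. Gradient descent, Langevin dynamics and single-site Monte Carlo therefore all reconstruct the signal from any initial condition, and Monte Carlo equilibrates in $O(N\log N)$ updates. One matrix serves all signals whose non-zero amplitudes lie mostly in a prescribed range, even with small adversarial noise. Binary signals are reconstructed at every positive rate, whereas at small rates removing the seed makes the relaxation time exponential.

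## I. Introduction

### A. Background on seeding

In compressed sensing one observes
$$y=Fs+\xi, \tag{1}$$
where $F$ is a known $M\times N$ matrix, $\xi$ is noise, and the signal $s$ has at most $\rho_0N$ non-zero entries. Counting parameters shows that the rate $\alpha=M/N$ must be at least $\rho_0$. With iid matrices, both $\ell_1$ minimization and belief propagation (BP) need a strictly larger rate.

Krzakala, Mézard, Sausset, Sun and Zdeborová [1, 2] traced the failure of BP to a first order phase transition. The signal is a crystal, and the algorithm remains in a supercooled liquid. They designed matrices in which a small part of the signal is found first and acts as a nucleus. Donoho, Javanmard and Montanari [3] proved that BP with such matrices and the correct prior succeeds for all $\alpha>\rho_0$.

The physical argument of [2] suggests much more. A seeded crystal grows under ordinary local dynamics, because the metastable state has lost its protection. The analysis of BP does not address this. It follows one trajectory of one carefully corrected iteration, and says nothing about the other local minima of the energy or the relaxation time of the Boltzmann measure.

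There are also reasons for doubt. In related inference problems, glassy states are predicted to survive where BP already succeeds [4]. Seeding does not help $\ell_1$ minimization [2, 5], and [2] attributes its success to the combination of a probabilistic model, message passing and the matrix. We ask whether seeding can remove *all* metastable states, down to $\alpha=\rho_0$.

### B. Our main results

The answer is yes. The precise statement is Theorem 1, and the paper is organized as follows.

- **A single stationary point.** We define the Hamiltonian in Sec. II. In Sec. III we show that it has one stationary point, although it is not convex, and that gradient descent finds it at a linear rate.

- **Threshold saturation for thermal dynamics.** In Sec. IV we prove a dimension-free logarithmic Sobolev inequality. We deduce that Glauber dynamics mixes in $O(N\log N)$ updates, the order needed just to visit every coordinate.

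- **Seeding a given matrix.** The theorem is deterministic. It applies to any matrix for which least squares on a slightly enlarged true support is stable. Seeding only rescales its columns.

- **Optimal rate, uniformly in the signal.** In Sec. V A we show that one seeded Gaussian matrix with $\alpha>\rho_0$ works for all supports at once. No distribution is assumed for the signal or the noise. We only need a range containing most non-zero amplitudes.

- **The role of the seed.** The theorem also covers discrete alphabets. For binary signals at a small rate, the same Hamiltonian without the seed has relaxation time at least $e^N$ (Theorem 2, Sec. V B).

Our matrices are
$$F=AD,\qquad D=\operatorname{diag}(D_1,\dots,D_N).$$
The coordinates are split into $L$ blocks of at most $2N/L$ elements, and $D_i=2^{1-p}$ on block $p$. The number $L$ does not depend on $N$. For iid $A$ this is a block matrix in the sense of [2], with one row of blocks and variances proportional to $4^{-p}$. The first blocks are the nucleus.

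### C. Related works

- Threshold saturation for message passing is proved in [3], and for general scalar recursions in [6]. The dynamics of coupled Curie–Weiss models, which have no quenched disorder, is studied in [7].

- Yang, Wainwright and Jordan [8] prove rapid mixing for Bayesian regression with $K$ non-zero entries when $M\gtrsim K\log N$. Lee, Xu and Chi [9] recently gave recovery guarantees for a diffusion-based method. For iid Gaussian matrices there are obstructions: an overlap gap at small sample sizes [10], and the fact that boundedly many steps of a first order method cannot beat BP [11]. We know of no earlier mixing theorem at $M=(1+\varepsilon)K$.

- Our penalty is a relative of the capped $\ell_1$ and minimax concave penalties [12]. Loh and Wainwright [13] show that all stationary points of such objectives are accurate under restricted strong convexity, which they verify for $M\gtrsim K\log N$.

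- Geometric column weights are the power allocation of sparse superposition codes [14]. Widely separated amplitudes are known to help greedy methods and sparse Bayesian learning [15, 16]. Leaving a known part of the support unpenalized is the idea of [17]. Here a single fixed penalty exploits these effects at all scales.

- Section IV uses the Lyapunov and cutoff methods for functional inequalities [18, 19]. The step to Glauber dynamics combines results of [20] and [21].

## II. Probabilistic reconstruction with a seeded Hamiltonian

### A. Signals and matrices

Norms are Euclidean or operator norms. Fix $0<a\le b$ and a finite non-empty alphabet $\mathcal A\subset[-b,b]$ whose points are at least $a$ apart. Sparse signals correspond to $\mathcal A=\{0\}$. Put
$$S=\{i:s_i\notin\mathcal A\}.$$
An entry in $S$ is *regular* if $a\le\operatorname{dist}(s_i,\mathcal A)\le b$.

Let $0<\kappa,\varepsilon\le1$. We call $A$ **$(\kappa,\varepsilon)$-stable at $S$** if $\|A\|\le1$ and $\|Av\|\ge\kappa\|v\|$ for every $v$ with at most $2\varepsilon N$ non-zero entries outside $S$. Define
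$$c=\frac{\kappa^2}{16},\qquad \delta=\varepsilon\Big(\frac{\kappa^2}{240}\Big)^2,\qquad \eta=\frac{c\sqrt\delta}{12},\qquad L=\Big\lceil\frac8\delta\log_2\frac{384\,b}{a}\Big\rceil. \tag{2}$$

The signal is **admissible** if $\|s\|\le2b\sqrt N$ and at most $\eta^2N$ entries in $S$ are not regular. Note that $\eta$ does not depend on $a$ or $b$.

### B. The Hamiltonian and its dynamics

Choose a resolution $0<\nu\le\kappa^2a\,2^{1-L}/80$, and set
$$\omega=\frac{\eta\nu}{2b},\qquad r=\frac{\nu\sqrt\delta}{4},\qquad T_0=\frac{cr^2}{8},\qquad \lambda=\frac{4^{-L}\omega^3}{900}. \tag{3}$$
None of these depends on $N$, and $\omega\le c\le1$.

Let $\chi$ equal $1$ on $[0,a/4]$, $0$ on $[a/2,2b]$, and $1$ on $[3b,\infty)$, with affine interpolation in between. Define
$$u_i(z)=\int_0^{\operatorname{dist}(z,D_i\mathcal A)}\min(t,\nu)\,\chi(t/D_i)\,dt,$$
$$H(x)=\frac12\|y-Fx\|^2+\sum_{i=1}^Nu_i(D_ix_i)+\frac\omega2\|Dx\|^2. \tag{4}$$
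For $\mathcal A=\{0\}$, $u_i$ is an $\ell_1$ penalty with a rounded tip, interrupted by a plateau over the plausible amplitudes.

The Boltzmann measure $P_T\propto e^{-H/T}$ is a product signal model times a Gaussian likelihood of variance $T$. As in [2], the model need not match the signal. We consider two dynamics that are reversible for $P_T$:

- *Langevin dynamics* is $dx=-\nabla H\,dt+\sqrt{2T}\,dB$.
- *Glauber dynamics* picks a coordinate uniformly at random and redraws it from its conditional law under $P_T$.

We write $\mathrm{KL}$ for relative entropy and $\operatorname{Ent}(f^2)=\int f^2\log\big(f^2/\!\int f^2dP_T\big)\,dP_T$.

### C. Absence of metastable states

**Theorem 1.** *Let $N\ge L$, let $s$ be admissible, let $A$ be $(\kappa,\varepsilon)$-stable at $S$, and let $\|\xi\|\le\eta\nu\sqrt N$. Then the following hold for every $0<T\le T_0$.*

*(i) $H$ has exactly one stationary point $x^*$, and $\|x^*-s\|\le2^L\nu\sqrt N$. From any starting point, each step $x\leftarrow x-\frac13\nabla H(x)$ multiplies $H(x)-H(x^*)$ by at most $1-\lambda$.*

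*(ii) $P_T\big(\|x-s\|>2^L\nu\sqrt N\big)\le e^{-N}$, and*
$$\operatorname{Ent}(f^2)\le\frac{2T}{\lambda}\int\|\nabla f\|^2dP_T$$
*for all smooth $f$. Hence Langevin dynamics contracts $\mathrm{KL}(\cdot\|P_T)$ by $e^{-2\lambda t}$ in time $t$.*

*(iii) Each Glauber update multiplies $\mathrm{KL}(\cdot\|P_T)$ by at most $1-\lambda/N$. From any point $x^0$, the total variation distance to $P_T$ is at most $\theta\in(0,\frac12)$ after*
$$C\,N\log\frac{N+(H(x^0)-H(x^*))/T}{\theta}$$
*updates, where $C$ depends only on $\lambda$.*

When the noise is small, $\nu$ may be taken proportional to $\|\xi\|/\sqrt N$. The error is then at most a constant times $\|\xi\|$.

## III. The energy landscape

We use the variable $z=Dx$. Write $E(z)=H(D^{-1}z)$, $w^0=Ds$ and $\psi_i=u_i'$, so that
$$\nabla E(z)=A^{\mathsf T}(Az-y)+\psi(z)+\omega z .$$
Midpoints between neighbouring points of $D_i\mathcal A$ lie on the plateau, so $\psi_i$ is continuous and piecewise affine. Since $\nu\le\kappa^2aD_i/80$,
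$$|\psi_i|\le\nu,\qquad -\kappa^2/20\le\psi_i'\le1 . \tag{5}$$
Thus $\nabla E$ is $3$-Lipschitz. As $\varepsilon N\ge1$, each column of $A$ has norm at least $\kappa$. The second derivative of $E$ along any coordinate line therefore lies in $[\kappa^2/2,3]$.

If a set $\Gamma$ has at most $2\varepsilon N$ elements outside $S$, stability gives $\kappa\|v_\Gamma\|\le\|Av\|+\|v_{\Gamma^c}\|$. Hence
$$\kappa\|v\|\le2\big(\|Av\|+\|v_{\Gamma^c}\|\big)\qquad\text{for all }v. \tag{6}$$

### A. Why seeding works

A coordinate feels the non-convex part of its penalty only when its error is comparable to its own weight. We call $i$ **resonant** for an error vector $v$ if
$$aD_i/8\le|v_i|\le6bD_i .$$
The resonant coordinates are the interface between crystal and liquid. With equal weights they can fill the whole system. With geometric weights, the interface is thin in *every* configuration.

**Lemma 1.** *For every $v\in\mathbb R^N$, $\ \sum_{i\ \mathrm{resonant}}|v_i|\le\sqrt{\delta N}\,\|v\|$.*

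*Proof.* Let $v\neq0$ and $\tau>0$. Entries larger than $\tau$ in absolute value contribute at most $\|v\|^2/\tau$.

A resonant entry with $|v_i|\le\tau$ has $D_i\le8\tau/a$ and $|v_i|\le\min(\tau,6bD_i)$. At most $\log_2(48b/a)+1$ blocks have weight in $(\tau/6b,\,8\tau/a]$. The values $6bD_i$ of the lighter blocks, taken once per block, sum to at most $2\tau$. These entries therefore contribute at most
$$\frac{2N}{L}\,\tau\Big(\log_2\frac{48b}{a}+3\Big)\le\frac{\delta N\tau}{4}.$$
Take $\tau=2\|v\|/\sqrt{\delta N}$. ∎

### B. The driving force

Let $\mathcal K=\{w:\|w-w^0\|\le2r\sqrt N\}$. The next lemma compares a point of this ball with an arbitrary point of $\mathbb R^N$.

**Lemma 2.** *For every $w\in\mathcal K$ and every $v\in\mathbb R^N$,*
$$\langle\nabla E(w+v)-\nabla E(w),v\rangle\ge c\,\|v\|\min\Big(\|v\|,\frac{\nu\sqrt{\varepsilon N}}2\Big)+\omega\|v\|^2. \tag{7}$$

*Proof.* Assume $v\ne0$. The left side equals $\|Av\|^2+\sum_iq_i+\omega\|v\|^2$, where
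$$q_i=\big(\psi_i(w_i+v_i)-\psi_i(w_i)\big)v_i .$$

At most $\delta N$ coordinates have $|w_i-w_i^0|>\nu/2$. Let $X$ consist of these and of the non-regular entries in $S$, so $|X|\le2\delta N$. Let $Q$ be the union of $X$ and the resonant coordinates. Lemma 1 and the Cauchy–Schwarz inequality give
$$\sum_{i\in Q}|v_i|\le3\sqrt{\delta N}\,\|v\|. \tag{8}$$

*Coordinates outside $Q$ and outside $S$.* Here $w_i$ is within $\nu/2$ of a point $z_0\in D_i\mathcal A$.

- If $|v_i|<aD_i/8$, both $w_i$ and $w_i+v_i$ are within $aD_i/4$ of $z_0$. On that interval $\psi_i(z)$ is $z-z_0$ clipped to $[-\nu,\nu]$.
- If $|v_i|>6bD_i$, then $w_i+v_i$ has the sign of $v_i$ and is at distance at least $3bD_i$ from $D_i\mathcal A$. So $\psi_i(w_i+v_i)=\nu\operatorname{sign}v_i$, while $|\psi_i(w_i)|\le\nu/2$.

In both cases
$$q_i\ge|v_i|\min(|v_i|,\nu/2). \tag{9}$$

*Coordinates outside $Q$ and inside $S$.* Here $\operatorname{dist}(w_i,D_i\mathcal A)\in[aD_i-\nu/2,\,bD_i+\nu/2]$, so $\psi_i(w_i)=0$.

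- If $|v_i|<aD_i/8$, then $w_i+v_i$ is still on the plateau.
- If $|v_i|>6bD_i$, then $w_i+v_i$ lies beyond all of $D_i\mathcal A$ in the direction of $v_i$.

In both cases $q_i\ge0$.

*The restoring terms.* Put $\tau=\|v\|/\sqrt{\varepsilon N}$ and $\beta=\min(1,\nu/2\tau)$. Let $\Gamma$ be the union of $S$, $X$ and the positions of the $\lfloor\varepsilon N\rfloor$ largest $|v_i|$. It has at most $(\delta+\varepsilon)N\le2\varepsilon N$ elements outside $S$.

On $\Gamma^c$ we have $|v_i|\le\tau$. By (9), $q_i\ge\beta v_i^2$ on $\Gamma^c\setminus Q$. By (8),
$$\|v_{\Gamma^c\cap Q}\|^2\le3\tau\sqrt{\delta N}\,\|v\|=\frac{\kappa^2}{80}\|v\|^2 .$$
Squaring (6) gives $\|Av\|^2+\|v_{\Gamma^c}\|^2\ge\kappa^2\|v\|^2/8$. Consequently
$$\|Av\|^2+\sum_{i\notin Q}q_i\ge\beta\kappa^2\Big(\frac18-\frac1{80}\Big)\|v\|^2. \tag{10}$$

*Coordinates in $Q$.* If $\beta=1$, the slope bound in (5) gives $\sum_Qq_i\ge-\kappa^2\|v\|^2/20$. If $\beta<1$, then $\nu=2\tau\beta$, and $|\psi_i|\le\nu$ together with (8) gives
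$$\sum_{i\in Q}q_i\ge-6\nu\sqrt{\delta N}\,\|v\|=-\frac{\beta\kappa^2}{20}\|v\|^2 .$$
Adding this to (10) leaves $\beta\kappa^2\|v\|^2/16$, which is the first term in (7). ∎

### C. The unique stationary point

We prove Theorem 1(i). The function $\psi_i$ vanishes at alphabet points and at regular entries. Hence
$$\|\nabla E(w^0)\|\le\|\xi\|+\nu\eta\sqrt N+2b\omega\sqrt N\le3\eta\nu\sqrt N=cr\sqrt N .$$
Since $E$ is coercive, it has a minimizer $z^*$. Apply (7) with $w=w^0$ and $v=z^*-w^0$. As $r<\nu\sqrt\varepsilon/2$, we obtain
$$\|z^*-w^0\|\le r\sqrt N .$$

The ball $\mathcal B$ of radius $r\sqrt N$ around $z^*$ is therefore contained in $\mathcal K$. Its diameter is at most $\nu\sqrt{\varepsilon N}/2$, so (7) shows that
$$E\text{ is }c\text{-strongly convex on }\mathcal B. \tag{11}$$

From now on $v=z-z^*$. Applying (7) with $w=z^*$ gives, for all $z$,
$$\langle\nabla E(z),v\rangle\ge c\|v\|\min(\|v\|,r\sqrt N)+\omega\|v\|^2 . \tag{12}$$
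So $z^*$ is the only stationary point. Integrating along rays and using smoothness,
$$\frac\omega2\|v\|^2\le E(z)-E(z^*)\le\frac32\|v\|^2,\qquad \omega\|v\|\le\|\nabla E(z)\|\le3\|v\|. \tag{13}$$

Every $z\in\mathcal B$ satisfies $\|D^{-1}z-s\|\le2^L\nu\sqrt N$. This applies in particular to $x^*=D^{-1}z^*$.

Finally, $\nabla H$ is $3$-Lipschitz, so a gradient step lowers $H$ by at least $\|\nabla H\|^2/6$. By (13),
$$\|\nabla H\|^2\ge4^{1-L}\cdot\tfrac23\,\omega^2\,(H-H(x^*)).$$
This proves (i). ∎

**Exact reconstruction.** Suppose $\xi=0$. Within distance $\nu\sqrt{\varepsilon N}/2$ of $z^*$, (7) shows that a gradient step on $E$ of size $c/9$ multiplies $\|v\|^2$ by at most $1-c^2/9$. This rate does not depend on $\nu$. Once the iterate is in $\mathcal B$, we may halve $\nu$ and enter the new ball $\mathcal B$ in $O(c^{-2})$ steps. Repeating this gives linear convergence to $s$ itself.

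## IV. Analysis of the thermal dynamics

Let $P\propto e^{-E/T}$ be the law of $z$, with density $p$. In this section integrals and entropies are taken with respect to $P$ unless $dz$ is written.

### A. Concentration on the signal

Along a ray from $z^*$, the radial density is proportional to $t^{N-1}e^{-E/T}$. For $t\ge r\sqrt N/2$, (12) and $T\le cr^2/8$ bound its logarithmic derivative by
$$\frac{2\sqrt N}{r}-\frac{cr\sqrt N}{2T}\le-\frac{2\sqrt N}{r}.$$
Increasing $t$ by $r\sqrt N/2$ thus multiplies the density by at most $e^{-N}$. Hence $P(\mathcal B^c)\le e^{-N}$, which is the first claim of (ii).

### B. The logarithmic Sobolev inequality

We use three standard facts [18, 22].

- If $V$ is $k$-strongly convex on a convex set, the probability measure proportional to $e^{-V}$ on that set satisfies $\operatorname{Var}f\le k^{-1}\int\|\nabla f\|^2$ and $\operatorname{Ent}(f^2)\le2k^{-1}\int\|\nabla f\|^2$.
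- For $\tau>0$ and $\int\varphi^2dz=1$, one has $\int\varphi^2\log\varphi^2\,dz\le2\tau\int\|\nabla\varphi\|^2dz-\frac N2\log(2\pi\tau)$.
- (Rothaus) For every constant $m$, $\operatorname{Ent}((f+m)^2)\le\operatorname{Ent}(f^2)+2\int f^2$.

**Lemma 3.** *$\operatorname{Ent}(f^2)\le96\,T\omega^{-3}\int\|\nabla f\|^2$ for all smooth $f$.*

*Proof.* By approximation, assume $f$ and $\nabla f$ are bounded. Let $\vartheta$ equal $0$ for $\|v\|\le r\sqrt N/2$ and $\pi/2$ for $\|v\|\ge r\sqrt N$, and be affine in $\|v\|$ in between. Subtract a constant from $f$ so that $\int f\cos\vartheta=0$. We restore it at the end.

Put $h=f\cos\vartheta$ and $g=f\sin\vartheta$. Then $f^2=g^2+h^2$ and
$$\|\nabla g\|^2+\|\nabla h\|^2\le\|\nabla f\|^2+\frac{\pi^2}{r^2N}f^2 . \tag{14}$$

*The inner part.* The function $h$ vanishes outside $\mathcal B$ and has mean zero. Apply the first fact to $P$ conditioned on $\mathcal B$, using (11). Since $\log(1/P(\mathcal B))\le1$,
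$$\int h^2\le\frac Tc\int\|\nabla h\|^2,\qquad \operatorname{Ent}(h^2)\le\frac{2T}c\int\|\nabla h\|^2+\int h^2\le\frac{3T}c\int\|\nabla h\|^2. \tag{15}$$

*The outer part.* Where $g\neq0$ we have $\|v\|\ge r\sqrt N/2$, and so $NT\le cr\sqrt N\|v\|/4$. By (12),
$$\langle\nabla E,v\rangle-NT\ge\frac{cr\sqrt N}4\|v\|+\omega\|v\|^2$$
on that set. For a vector field $Y$, integration by parts gives
$$\int g^2\big(\langle\nabla E,Y\rangle-T\operatorname{div}Y\big)=2T\int g\,\langle\nabla g,Y\rangle .$$
Take first $Y=v/\|v\|$ and then $Y=v$, and apply Cauchy–Schwarz. As $N\ge8$,
$$\int g^2\le\frac{64T^2}{c^2r^2N}\int\|\nabla g\|^2\le\frac Tc\int\|\nabla g\|^2,\qquad \int g^2\|v\|^2\le\frac{4T^2}{\omega^2}\int\|\nabla g\|^2. \tag{16}$$

Next apply the second fact, after normalization, to $\varphi=g\sqrt p$ with $\tau=T/\omega$. By (13),
$$-\log p\le\frac{3\|v\|^2}{2T}+\frac N2\log\frac{2\pi T}{\omega},\qquad \int\|\nabla\varphi\|^2dz\le2\int\|\nabla g\|^2+\frac9{2T^2}\int g^2\|v\|^2 .$$
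The terms proportional to $N$ cancel, and (16) yields
$$\operatorname{Ent}(g^2)\le\frac{4T}\omega\int\|\nabla g\|^2+\Big(\frac9{\omega T}+\frac3{2T}\Big)\int g^2\|v\|^2\le\frac{46T}{\omega^3}\int\|\nabla g\|^2. \tag{17}$$

*Gluing.* We have $(T/c)\,\pi^2/(r^2N)\le\pi^2/(8N)\le1/2$. Adding the first bounds in (15) and (16) and using (14) gives
$$\int f^2\le\frac{2T}c\int\|\nabla f\|^2,\qquad \int\big(\|\nabla g\|^2+\|\nabla h\|^2\big)\le2\int\|\nabla f\|^2 .$$
Entropy is subadditive, being convex and homogeneous. Hence (15), (17) and $\omega\le c$ give $\operatorname{Ent}(f^2)\le92T\omega^{-3}\int\|\nabla f\|^2$. Restoring the constant costs at most $4T\omega^{-3}\int\|\nabla f\|^2$ by the third fact. ∎

Returning to $x=D^{-1}z$ multiplies the constant by at most $4^{L-1}$. This gives the inequality in (ii). Exponential decay of relative entropy under Langevin dynamics is its standard consequence [18]. ∎

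### C. Glauber dynamics

Glauber dynamics is unchanged by rescaling coordinates, so we stay with $z$. For probability measures $\mu,\mu'$, let $\mu_{-i}$ denote the marginal with coordinate $i$ removed, and put
$$K_i(\mu\|\mu')=\mathrm{KL}(\mu\|\mu')-\mathrm{KL}(\mu_{-i}\|\mu'_{-i}).$$
By convexity, one update lowers $\mathrm{KL}(\mu\|P)$ by at least $N^{-1}\sum_iK_i(\mu\|P)$. We use two known results.

- If $\operatorname{Ent}(f^2)\le2C_0\int\|\nabla f\|^2$, then convolving both $\mu$ and $P$ with $\mathcal N(0,tI)$ divides $\mathrm{KL}(\mu\|P)$ by at least $1+t/C_0$. This is the forward step in the analysis of [20].
- If $\mu'\propto e^{-V}$, where $V$ is $k$-strongly convex and $\nabla V$ is $k'$-Lipschitz, then $\mathrm{KL}(\mu\|\mu')\le(k'/k)\sum_iK_i(\mu\|\mu')$ [21].

Let $\zeta=z+\mathcal N(0,\frac T6I)$. Write $\mu^\zeta$ and $P^\zeta$ for the conditional laws of $z$ given $\zeta$, when $z\sim\mu$ and $z\sim P$ respectively. Expectations below are over $\zeta$ with $z\sim\mu$. The chain rule and the first result, with $C_0=48T\omega^{-3}$, give
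$$\mathrm{KL}(\mu\|P)\le(1+288\,\omega^{-3})\,\mathbb E\,\mathrm{KL}(\mu^\zeta\|P^\zeta).$$

The potential of $P^\zeta$ is $(E(z)+3\|z-\zeta\|^2)/T$. Its curvature lies between $3/T$ and $9/T$, so the second result applies with $k'/k=3$. Moreover,
$$\mathbb E\,K_i(\mu^\zeta\|P^\zeta)=\mathrm{KL}(\mu\|P)-\mathrm{KL}(\mu_{z_{-i},\zeta}\|P_{z_{-i},\zeta})\le K_i(\mu\|P)$$
by the chain rule and data processing. Therefore
$$\mathrm{KL}(\mu\|P)\le900\,\omega^{-3}\sum_iK_i(\mu\|P),$$
which proves the contraction in (iii).

It remains to treat a deterministic start. With probability at least $1-\theta/2$, the first $t_0=\lceil N\log(2N/\theta)\rceil$ updates visit every coordinate. Condition on such a sequence of indices.

Along each coordinate line, $E$ is convex with curvature at most $3$. This has two consequences.

1. Each update has conditional density at most $(3/2\pi T)^{1/2}$. Ordering coordinates by their last update, the state at time $t_0$ has density at most $(3/2\pi T)^{N/2}$.
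2. Each update raises the mean energy by at most $T$. Indeed, if $t_*$ minimizes $E$ on the line, convexity and integration by parts give $\mathbb E[E(t)-E(t_*)]\le\mathbb E[E'(t)(t-t_*)]=T$.

With (13), the relative entropy at time $t_0$ is thus at most
$$K_0=\frac N2\log\frac3\omega+t_0+\frac{H(x^0)-H(x^*)}T .$$
After $\lceil(N/\lambda)\log(2K_0/\theta^2)\rceil$ further updates, Pinsker's inequality bounds the conditional total variation distance by $\theta/2$. This completes the proof of Theorem 1. ∎

## V. The phase diagram with and without a seed

### A. Reaching the information-theoretic limit

Let $G$ have $M=\lceil\alpha N\rceil$ rows and iid standard Gaussian entries, and let $A=G/(3\sqrt N)$.

**Corollary.** *Let $0\le\rho_0<\alpha\le1$, $\varepsilon=(\alpha-\rho_0)/4$ and $\kappa=13^{-1/\varepsilon}/3$. For $N\ge L$, with probability at least $1-2e^{-N/2}$, the conclusions of Theorem 1 hold simultaneously for all admissible signals with $|S|\le\rho_0N$ and all noise vectors with $\|\xi\|\le\eta\nu\sqrt N$.*

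The required stability is proved in Appendix A. For $\mathcal A=\{0\}$ and $a<b$, the admissible class contains a box of dimension $\lfloor\rho_0N\rfloor$, so the condition on $\alpha$ cannot be improved. The amplitude range is what permits a uniform guarantee: distinguishing all $\rho_0N$-sparse vectors would require $\alpha\ge\min(2\rho_0,1)$.

The corollary covers the signals of [2]. Suppose the entries are iid with finite variance, and fall outside a finite alphabet with probability $\rho<\alpha$. Pick $\rho_0\in(\rho,\alpha)$, which fixes $\eta$. Then take $a$ small and $b$ large, so that an entry is outside the alphabet and not regular with probability below $\eta^2/2$. The signal is admissible with probability tending to one.

In particular, Gauss–Bernoulli signals are reconstructed for all $\alpha>\rho$, and signals over a finite alphabet for all $\alpha>0$.

For Gaussian noise of small variance $\Delta$, take $\nu=2\sqrt\Delta/\eta$. Then $\Delta\le T_0$, so the dynamics may be run with the true likelihood, $T=\Delta$. With probability tending to one, the squared error per coordinate is $O(\Delta)$.

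### B. Metastability without the seed

We now keep the matrix $A$ and all parameters, and only replace the weights by one.

**Theorem 2.** *Let $\mathcal A=\{-1,1\}$, $a=b=1$ and $\xi=0$. For every sufficiently small $\alpha>0$, put $\kappa=\sqrt\alpha/6$ and $\varepsilon=\alpha^2/2$. Fix a sufficiently small $\nu$ and any $0<T\le T_0$. With probability tending to one over $G$:*

*(i) With the seeded weights, Theorem 1 holds for every $s\in\{-1,1\}^N$.*

*(ii) With $D=I$, for all but an exponentially small fraction of these signals, the spectral gaps of Langevin and Glauber dynamics are at most $e^{-N}$.*

The proof is in Appendix B. Without the seed, most signals have a distant competitor with almost the same measurements, and an extensive energy barrier surrounds it.

## VI. Conclusion

The nucleation picture of [2] holds for the thermal dynamics that inspired it. At every rate above the counting bound, a rescaling of the columns and a suitable signal model remove all metastable states. Message passing is not needed to reach the threshold.

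The result has limits. The constants are independent of $N$ but very large, and the tolerated noise is correspondingly small. The signal model is designed for the dynamics and uses an amplitude range. We do not prove rapid mixing for the Gauss–Bernoulli posterior or for band-diagonal matrices. Whether local dynamics can reach the Bayes-optimal line $\alpha_c$ of [2] at a prescribed noise level remains open.

## Appendix A: Stability of random matrices

We use the following bounds [23]. For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, each of the inequalities $\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}+t$ and $\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-t$ fails with probability at most $e^{-t^2/2}$. In particular, $\|A\|\le1$ with probability at least $1-e^{-N/2}$.

Let $m=\lfloor(\rho_0+2\varepsilon)N\rfloor$ and $t=3\kappa$, so that $M-m\ge2\varepsilon N$. The set of $m$-sparse unit vectors has a $(t/3)$-net of size at most $2^N(7/t)^m$.

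Suppose $\|A\|\le1$ and some such vector has $\|Gv\|<t\sqrt N$. Then a net point has $\|Gv\|\le2t\sqrt N$. For a fixed unit vector, the chi-square lower tail bounds the probability of this by
$$(4et^2N/M)^{M/2}\le4^Nt^M .$$
The union bound gives $56^Nt^{2\varepsilon N}=(56/169)^N\le e^{-N}$. So $A$ is $(\kappa,\varepsilon)$-stable at every $S$ with $|S|\le\rho_0N$, which proves the corollary. ∎

## Appendix B: Proof of Theorem 2

Throughout, $\alpha$ is small, then $\nu$ is small in terms of $\alpha$, and then $N$ is large.

*The matrix.* A fixed set of at most $\alpha^2N$ columns of $G$ has $\sigma_{\min}\ge\sqrt M/2$, except with probability $e^{-M/32}$. There are at most $(e/\alpha^2)^{\alpha^2N}\le e^{\alpha N/64}$ such sets. So with probability tending to one, $A$ is $(\kappa,\varepsilon)$-stable at $\emptyset$, which proves (i). The bounds of Appendix A also give $\|A^+\|\le6$ for its pseudo-inverse.

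For (ii), take $D=I$, so $E=H$, and put
$$R=\alpha/8,\qquad \Lambda=\kappa^2R^2,\qquad \sigma=5\cdot1.1^{-1/\alpha}.$$
We may assume $\sigma\le\Lambda/240$ and $\nu\le\Lambda/60$. By (2) and (3), $2\omega R\le\nu\Lambda/5000$ and $T\le\nu^2$.

*A competitor.* Call $s'\in\{-1,1\}^N$ a competitor of $s$ if $\|s-s'\|\ge\sqrt N$ and $\|A(s-s')\|\le\sigma\sqrt N$.

The ball of radius $\sqrt N$ in $\mathbb R^M$ is covered by $(5/\sigma)^M=O(1.1^N)$ sets of diameter $\sigma\sqrt N$. Signals without a competitor whose measurements fall in one such set are within Hamming distance $N/4$ of each other. There are therefore at most $1.76^N$ of them per set, and $O(1.94^N)$ in total. Fix a signal $s$ that has a competitor $s'$.

*The barrier.* Let $\Sigma=\{z:R\sqrt N\le\|z-s'\|\le2R\sqrt N\}$. For $z\in\Sigma$, put $v=z-s'$ and let $\Gamma$ index its $\lfloor\alpha^2N\rfloor$ largest entries in absolute value. Then $|v_i|\le1/4$ on $\Gamma^c$. By (6), one of $\|Av\|$ and $\|v_{\Gamma^c}\|$ is at least $\sqrt{\Lambda N}/4$.

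- In the first case, $\frac12\|y-Az\|^2\ge\Lambda N/128\ge\nu\Lambda N/4$.
- In the second case, $\sum_{\Gamma^c}|v_i|\ge\Lambda N/4$. Since $u_i(z_i)\ge\nu|v_i|-\nu^2/2$ on $\Gamma^c$, the penalty is at least $\nu\Lambda N/4-\nu^2N/2$.

Also $\frac\omega2\|z\|^2\ge\omega N/2-2\omega RN$. Hence
$$E\ge\frac{\omega N}2+\frac{\nu\Lambda N}5\qquad\text{on }\Sigma .$$

*The two wells.* The point $z'=s'+A^+A(s-s')$ satisfies $Az'=y$ and $\|z'-s'\|\le6\sigma\sqrt N$. Consider the balls of radius $\nu\sqrt N$ around $z'$ and around $s$. The first lies inside the shell $\Sigma$ and the second outside it. Using $u_i(z)\le\nu\operatorname{dist}(z,\mathcal A)$, on both balls
$$E\le\frac{\omega N}2+\nu(12\sigma+3\nu)N\le\frac{\omega N}2+\frac{\nu\Lambda N}{10}.$$
Let $p_0$ be the smaller of their two probabilities. Comparing volumes and energies gives
$$P_T(\Sigma)\le p_0\,(2R/\nu)^Ne^{-\Lambda N/(10\nu)}\le p_0\,e^{-N}.$$

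*The gaps.* Let $f$ equal $0$ inside the shell and $1$ outside it, and be affine in $\|z-s'\|$ on $\Sigma$. Then
$$\operatorname{Var}f\ge p_0/4,\qquad \int\|\nabla f\|^2dP_T\le\frac{p_0\,e^{-N}}{R^2N}.$$
The Dirichlet form of Langevin dynamics is $T\int\|\nabla f\|^2dP_T$. That of Glauber dynamics is at most $\frac{2T}{\kappa^2N}\int\|\nabla f\|^2dP_T$, because every one-site conditional potential has curvature at least $\kappa^2/2T$. Both Rayleigh quotients are below $e^{-N}$ for large $N$. ∎
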